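# The Uniqueness of Random Priority under Minimum Quotas and under Arbitrary Constraints on Single-Seat Projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider assigning each student to one project, where students may hold any strict preferences and feasibility depends only on how many students each project receives. We ask whether such constraints leave any alternative to the Random Priority mechanism. We prove that it is the only anonymous, ex-post efficient and probabilistically (Maskin) monotonic mechanism in two settings. The first has integer minimum and maximum quotas, or any integral polymatroid constraint. In the second, each project has one seat, and the family of sets of projects that may be used is arbitrary. In both, every efficient and group strategy-proof mechanism becomes Random Priority when the roles of the students are drawn at random. With single seats, it follows that efficient, group strategy-proof and individually rational reallocation is possible from every feasible initial assignment if and only if the feasible sets are the bases of a matroid. Uniqueness can fail when projects have several identical seats and may be closed.

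## 1 Introduction

This paper studies how much freedom a designer has in running a lottery for projects with minimum quotas. When an unpopular project must be filled, someone has to be sent there. The Random Priority mechanism under Lower Quotas (RPLQ) of Bojko (2020) lets students choose in a random order, and restricts their choices only when the quotas require it.

Other procedures look just as reasonable. We could hand out the seats of some feasible assignment at random, unpopular ones included, and let students trade. We could also let the choices of early students decide who moves next. Do such procedures share the burden of the quotas differently?

They do not. A lottery mechanism is *monotonic* if an assignment does not become less likely when it rises in everybody's ranking. Every lottery over group strategy-proof mechanisms has this property. Theorem 4.2 shows that under integer quotas RPLQ is the only monotonic, ex-post efficient mechanism that treats equals equally. It extends to integral polymatroid constraints.

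One might expect this to depend on the polymatroid structure. Our main result, Theorem 5.2, shows that when each project has a single seat, no structure is needed. Supervisors and departments may impose overlapping minimum and maximum quotas, projects may draw on budgets, and a supervisor may insist on having either no students or at least three. Whatever the resulting family of feasible sets, Random Priority is the only anonymous, ex-post efficient and monotonic mechanism. Such constraints can admit efficient assignments that no priority order produces. The theorem implies that no efficient and group strategy-proof mechanism ever selects one.

Some assumption is needed. Suppose teams have a fixed size of at least two, seats within a team are identical, and exactly one project must close. Then the constraint conceals a vote between two alternatives, and uniqueness fails.

Section 2 discusses earlier work and Section 3 sets out the model. Sections 4 and 5 give the two characterisations. Section 6 applies them to random roles and to trading, Section 7 treats closing projects, and Section 8 concludes. Longer proofs are in the appendix.

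## 2 Related Literature

Knuth (1996) and Abdulkadiroğlu and Sönmez (1998) showed that top trading cycles from random endowments is equivalent to Random Priority. Bade (2020) extended this to every efficient and group strategy-proof house allocation mechanism.

The closest work is Basteck (2025). He introduced probabilistic monotonicity and proved that, with ex-post efficiency and equal treatment of equals, it characterises Random Priority when each object has its own maximum quota. Demeulemeester and Klaus (2025) weaken his efficiency axiom in the same model. Theorem 4.2 extends Basteck's full-domain theorem, and its proof builds on his idea of moving the last object chosen to the bottom of the rankings. Theorem 5.2 needs a different argument. It uses the Möbius inversion of random utility theory (Falmagne, 1978), and a lemma akin to the signed representation of choice functions in Dogan and Yildiz (2023).

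Monotonicity cannot be weakened to strategy-proofness, even without minimum quotas (Erdil, 2014; Basteck and Ehlers, 2025; Ben Zaquen and Holzman, 2026). The counterpart of these characterisations in voting is the random dictatorship theorem of Gibbard (1977). Root and Ahn (2020) study deterministic mechanisms under general constraints and describe the efficient, strategy-proof ones for two agents.

Priority mechanisms with minimum quotas appear in Fragiadakis et al. (2016) and, with closing projects, in Monte and Tumennasan (2013). Eating mechanisms under quotas or polymatroid constraints are studied by Fujishige et al. (2018), Bojko (2020), and Sandholtz and Tai (2026). Hamada et al. (2017) and Suzuki et al. (2018) design trading mechanisms for these constraints. Imamura and Kawase (2025) obtain a matroid-type condition for strategy-proof reallocation when each school has its own constraint. Our Theorem 6.4 assumes group strategy-proofness, and concerns any one given constraint across projects.

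## 3 The model

Let $N=\{1,\dots,n\}$ be the set of students and $P$ a finite set of projects. Student $i$ may report any strict ranking $\succ_i$ of $P$. We write $U(\succ_i,p)=\{q:q\succ_i p\}$, and $\phi_i(W)$ for her favourite project in a nonempty set $W$.

A *constraint* is a nonempty set $X\subseteq\mathbb Z_{\ge0}^P$ of vectors with sum $n$. An assignment $\mu:N\to P$ is *feasible* if its enrolment vector $(|\mu^{-1}(p)|)_{p\in P}$ lies in $X$. We write $x(S)=\sum_{p\in S}x_p$, and $e_p$ for a unit vector. The assignment $\mu[i\to p]$ is obtained from $\mu$ by moving $i$ to $p$, and $\mu^{ij}$ by exchanging the projects of $i$ and $j$.

**Definition 3.1.** The constraint $X$ is *single-seat* if $X\subseteq\{0,1\}^P$. We then regard it as a family of $n$-element sets. It is *polymatroidal* if
$$X=\{x\in\mathbb Z_{\ge0}^P:\ x(P)=n,\ x(S)\le f(S)\text{ for all }S\subseteq P\}$$
for an integer-valued, nondecreasing, submodular $f$ with $f(\emptyset)=0$ and $f(P)=n$.

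Integer quotas $0\le l\le u$ with $l(P)\le n\le u(P)$ give a polymatroidal constraint $l\le x\le u$, with
$$f(S)=l(S)+\min\{u(S)-l(S),\ n-l(P)\}.$$

A *mechanism* $\Phi$ maps each profile to a lottery over feasible assignments, and $\Phi_\mu(\succ)$ is the probability of $\mu$. We keep track of the whole lottery, and not only of its matrix of marginal probabilities.

Given a partial enrolment $w$, project $p$ is *available* if $w+e_p\le x$ for some $x\in X$. In a *Priority mechanism*, students take their favourite available project in a fixed order. *Random Priority* (RP) draws this order uniformly. Under quotas, RP is Bojko's RPLQ, with his test for unfilled lower quotas applied at every step.

### 3.1 Efficiency, incentives and fairness

For a permutation $\pi$ of $N$, let $\succ^\pi=(\succ_{\pi(i)})_{i\in N}$.

**Definition 3.2.** A mechanism $\Phi$

1. is *ex-post efficient* if it gives positive probability only to assignments that no feasible assignment Pareto dominates;
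2. is *anonymous* if $\Phi_{\mu\circ\pi}(\succ^\pi)=\Phi_\mu(\succ)$ for all $\pi$, $\mu$ and $\succ$;
3. *treats equals equally* if $\Phi_{\mu^{ij}}(\succ)=\Phi_\mu(\succ)$ whenever $\succ_i=\succ_j$;
4. is *monotonic* if $\Phi_\mu(\succ')\ge\Phi_\mu(\succ)$ whenever $U(\succ'_i,\mu(i))\subseteq U(\succ_i,\mu(i))$ for all $i$;
5. is *contour invariant* if $\Phi_\mu(\succ)$ depends on $\succ$ only through the sets $U(\succ_i,\mu(i))$.

Anonymity implies equal treatment of equals. Monotonicity implies contour invariance, which is equivalent to what Basteck, following Gibbard, calls pairwise responsiveness. Every Priority mechanism is efficient and monotonic, so RP has all five properties under every constraint.

A deterministic mechanism is *group strategy-proof* if no coalition can misreport so that all its members weakly gain and one strictly gains. The next fact is standard (Pápai, 2000; Takamiya, 2001).

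**Lemma 3.3.** *A deterministic mechanism is group strategy-proof if and only if it is monotonic.*

*Proof.* Suppose it is group strategy-proof, and make the change in (4) one student at a time. Strategy-proofness keeps her own project fixed. If another student's project changed, the two could manipulate together in one direction or the other.

Conversely, suppose a coalition turns $\mu$ into $\nu$ and no member loses. Let each member $i$ instead report her true ranking with $\nu(i)$ lifted to the top. By monotonicity the outcome is both $\mu$ and $\nu$. ∎

## 4 Random Priority under Lower Quotas

With maximum quotas alone, an efficient assignment leaves no vacancy in a project that some student prefers to her own. Minimum quotas change this.

**Example 4.1.** Let $n=2$ and $P=\{a,b,c\}$, with $l(c)=1$ as the only restriction. Suppose $a\succ_1b\succ_1c$ and $b\succ_2a\succ_2c$. The assignment $(a,c)$ is efficient, although the favourite project of student 2 is empty.

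Projects therefore become unavailable in groups, and the groups depend on earlier choices. We handle this by taking a maximal such group and reducing the market to it.

**Theorem 4.2.** *Under a polymatroidal constraint, RP is the only ex-post efficient, contour invariant mechanism that treats equals equally. In particular, under integer minimum and maximum quotas, RPLQ is the only ex-post efficient, monotonic mechanism that treats equals equally.*

*Proof.* Appendix B. ∎

## 5 Random Priority under arbitrary constraints on single seats

Outside the polymatroidal case, an efficient assignment need not come from any priority order.

**Example 5.1.** One supervisor offers projects $a,b$ and another offers $c,d$. Each takes two students or none. With $n=2$ we have $X=\{\{a,b\},\{c,d\}\}$. If both students rank $a\succ c\succ d\succ b$, then $(c,d)$ is efficient, and it spares both their worst project. Every Priority mechanism uses $\{a,b\}$.

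Thus efficiency and anonymity do not determine the lottery even when all students agree. Adding contour invariance determines it at every profile.

**Theorem 5.2.** *Under every single-seat constraint, RP is the only anonymous, ex-post efficient and contour invariant mechanism. In particular, it is the only anonymous, ex-post efficient and monotonic mechanism.*

*Proof.* Appendix C. ∎

The proof writes the difference between two such mechanisms as a signed sum of events of the form "each student $i$ chooses $\mu(i)$ from the menu $W_i$". We show that in each event that occurs, one student's menu is exactly what the others have left available. She acts as the last student in a priority order, and summing over her choices removes her from the problem.

## 6 Random roles and random endowments

The *symmetrisation* of $\Phi$ assigns the roles in $\Phi$ to students uniformly at random:
$$\overline\Phi_\mu(\succ)=\frac1{n!}\sum_\pi\Phi_{\mu\circ\pi}(\succ^\pi).$$

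**Corollary 6.1.** *Let $X$ be polymatroidal or single-seat. Let $\Phi$ be ex-post efficient and monotonic, for instance deterministic, efficient and group strategy-proof. Then $\overline\Phi=RP$. Moreover, every assignment that $\Phi$ selects with positive probability is produced at that profile by some priority order.*

*Proof.* The symmetrisation is anonymous and inherits both properties, so Theorem 4.2 or 5.2 applies. The last claim follows from $\overline\Phi_\mu(\succ)\ge\Phi_\mu(\succ)/n!$. ∎

This also bears on Bojko's Probabilistic Serial mechanism under Lower Quotas (PSLQ), which he shows to be anonymous and ordinally efficient.

**Corollary 6.2.** *Fix $N$, $P$ and integer quotas. Some monotonic mechanism has the marginals of PSLQ at every profile if and only if RPLQ does.*

*Proof.* A lottery with ordinally efficient marginals is ex-post efficient. Symmetrising a mechanism with the marginals of PSLQ leaves those marginals unchanged. Now apply Corollary 6.1. ∎

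We turn to trading, using a common order to settle ownership as in Suzuki et al. (2018). Start from a feasible assignment. At any stage, let $m$ give departed students their final projects and the remaining students their initial ones. The *owner* of $p$ is the remaining student $j$ of largest index for whom $m[j\to p]$ is feasible, if there is one. Each remaining student points to the owner of her favourite project among those that have an owner. The students on one cycle receive the projects they asked for and depart, and the step is repeated.

A mechanism is *individually rational* if nobody ever receives a project worse than her initial one.

**Proposition 6.3.** *Under a polymatroidal constraint, this procedure defines a feasible, efficient, individually rational and group strategy-proof mechanism. Suppose the initial seats, together with their indices, are handed out uniformly at random. Then the resulting lottery is RP, whichever feasible enrolment is used at the start.*

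*Proof.* Appendix D. ∎

For single seats, Theorem 5.2 supplies the converse.

**Theorem 6.4.** *For a single-seat constraint $X$, the following are equivalent.*

1. *For every feasible initial assignment there is an efficient, individually rational and group strategy-proof deterministic mechanism.*
2. *$X$ is the family of bases of a matroid.*

*Proof.* Proposition 6.3 shows that (2) implies (1). Assume (1), and take $A,B\in X$ and $p\in A\setminus B$. Let the initial assignment use $B$. Give all students the same ranking, with $A\setminus\{p\}$ first and $B\setminus A$ next.

Every priority order uses all of $A\setminus\{p\}$. By Corollary 6.1, so does the mechanism. By individual rationality, it uses only projects in $(A\setminus\{p\})\cup B$. Hence $(A\setminus\{p\})\cup\{q\}\in X$ for some $q\in B\setminus A$. This is the basis exchange axiom. ∎

## 7 Closing projects with identical seats

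Suppose now that a project either runs with exactly $s\ge2$ students or closes.

**Proposition 7.1.** *Let $r\ge1$, $n=rs$, $|P|=r+1$ and $X=\{x\in\{0,s\}^P:x(P)=n\}$. There is an efficient and group strategy-proof mechanism whose symmetrisation differs from RP.*

*Proof.* Number the projects, and let the first $n-s$ students choose in order. If they fill $r-1$ projects, the others all join the lower-numbered of the two unused projects, unless they all prefer the other one. If not, the Priority mechanism continues. This mechanism is efficient and monotonic.

Let each of the first $r-1$ projects be the favourite of $s$ students. Call the last two projects $a$ and $b$, in that order. Of the other $s$ students, one ranks $a,b$ on top and the rest rank $b,a$ on top. Let $\mu$ send these $s$ students to $a$ and everyone else to her favourite.

Whenever a priority order produces $\mu$, so does the new mechanism. Indeed, if a vote takes place, the voters form a team of $\mu$ and select its project. The new mechanism also produces $\mu$ when the team of $a$ comes last and its first member prefers $b$, while the Priority mechanism does not. So $\mu$ is strictly more likely than under RP. ∎

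If the seats within a team are instead distinct roles that students may rank freely, Theorem 5.2 applies and uniqueness is restored.

## 8 Conclusion

Among anonymous, ex-post efficient and monotonic mechanisms, minimum quotas leave the designer only RPLQ. With single-seat projects, the same is true of Random Priority under any constraint on the set of projects used.

We have not characterised the constraints with identical seats for which uniqueness holds. A concrete open case is the model of Section 7 with at least $r+2$ projects. For $r=1$, uniqueness follows from Gibbard's theorem. We do not know whether it holds for every $r$, nor whether anonymity in Theorem 5.2 can be weakened to equal treatment of equals.

# Proofs

## A Preliminaries

A *record* $(\mu,U)$ consists of a feasible assignment $\mu$ and sets $U_i\subseteq P\setminus\{\mu(i)\}$. The pair $(\mu(i),U_i)$ is the *label* of student $i$. The record of $\mu$ at a profile has $U_i=U(\succ_i,\mu(i))$, and every record arises in this way.

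A record is *efficient* if no feasible $\nu\ne\mu$ has $\nu(i)\in U_i\cup\{\mu(i)\}$ for all $i$. An assignment is efficient at a profile exactly when its record there is efficient.

A *perturbation* is a real function $c$ on records that vanishes on inefficient records and satisfies
$$\sum_\mu c\big(\mu,(U(\succ_i,\mu(i)))_{i\in N}\big)=0\quad\text{for every profile}.\tag{A.1}$$
If $\Phi$ is ex-post efficient and contour invariant, then $\Phi-RP$ defines a perturbation. We must show that it is zero. In the inductions we allow $n=0$. There is then only one record, and (A.1) forces $c=0$.

**Lemma A.1.** *Let $h$ be a symmetric real function of $m$ rankings, and let $M$ be a finite set with $|M|\ge m$. If $\sum_{K\subseteq M,\,|K|=m}h(\succ_K)=0$ for all profiles on $M$, then $h=0$.*

*Proof.* Fix a ranking $\succ^0$, and induct on the number $j$ of arguments of $h$ that differ from it. Given such arguments, pad them with copies of $\succ^0$ to obtain a profile on $M$. Sets $K$ that omit one of the $j$ exceptional rankings contribute zero by induction. The other $\binom{|M|-j}{m-j}>0$ terms all equal the value in question. ∎

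## B Theorem 4.2

For $x\in X$, call $S$ *tight* if $x(S)=f(S)$. By submodularity, tight sets are closed under union and intersection. Let $X_F$ be the polymatroidal constraint on $F\subseteq P$ given by restricting $f$. It has $f(F)$ students.

**Lemma B.1.** *If $F$ is tight for $x\in X$ and $y\in X_F$, then the vector equal to $y$ on $F$ and to $x$ outside $F$ lies in $X$.*

*Proof.* Its total is $n$, and its sum over $S$ is
$$y(S\cap F)+x(S\cup F)-f(F)\le f(S\cap F)+f(S\cup F)-f(F)\le f(S).\qquad∎$$

Say that $F$ *covers* a record $(\mu,U)$ if $F\ne P$, $F$ contains every $U_i$, and $F$ is tight for the enrolment of $\mu$.

**Lemma B.2.** *If $n\ge1$, every efficient record has a cover.*

*Proof.* Let $x$ be the enrolment and $T(p)$ the smallest tight set containing $p$. If $q\in T(p)$ and $x_q>0$, then $x+e_p-e_q\in X$, because no set containing $p$ but not $q$ is tight.

Draw an arc $i\to j$, possibly a loop, if $\mu(j)\in T(p)$ for some $p\in U_i$. Suppose there is a cycle, and take a shortest one, $i_1,\dots,i_t$, with indices modulo $t$. Put $q_h=\mu(i_{h+1})$, and choose $p_h\in U_{i_h}$ with $q_h\in T(p_h)$. For $g\ne h$, minimality gives $q_g\notin T(p_h)$. Hence also $p_g\notin T(p_h)$, since otherwise $T(p_g)\subseteq T(p_h)$.

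Adding $e_{p_g}-e_{q_g}$ therefore leaves the enrolment on $T(p_h)$ unchanged, and $T(p_h)$ remains the smallest tight set containing $p_h$. So all $t$ exchanges can be made in succession. Giving $p_h$ to $i_h$ for every $h$ is thus feasible, contradicting efficiency.

Consequently some student $j$ has no incoming arc. The union of the sets $T(p)$ over $p\in\bigcup_iU_i$ is tight and omits $\mu(j)$. It is a cover. ∎

### Proof of the theorem

Two labels $(p,U)$ and $(q,V)$ with $U\cup\{p\}\subseteq V$ can come from the same ranking. Equal treatment of equals thus gives the perturbation $\Phi-RP$ the following property.

**(E)** Exchanging two such labels between two students leaves $c$ unchanged.

We prove by induction on $|P|$ that a perturbation satisfying (E) is zero. Suppose $c\ne0$, so that $n\ge1$. Among all covers of records in the support of $c$, choose an inclusion-maximal one, $F$. Fix $z\notin F$.

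In a record covered by $F$, call a student *special* if she is assigned outside $F$ and her label is not $(z,F)$. Among the support records covered by $F$, choose $(\mu,U)$ with the fewest special students. Let $S$ be the set of these students and $M=N\setminus S$. Then $|M|\ge f(F)$.

Give each $i\in S$ a fixed ranking that realises her label. Since $U_i\subseteq F$, her favourite project outside $F$ is $\mu(i)$. Let each student in $M$ rank the projects of $F$ first, in any order, and $z$ next. Consider any such profile, and any $\nu$ whose record there lies in the support of $c$.

**Step 1: $F$ covers the record of $\nu$.** Suppose some student in $M$ is assigned outside $F$. She prefers all of $F$ to her project, so a cover given by Lemma B.2 contains $F$. By maximality it equals $F$.

Otherwise all of $M$ is assigned within $F$. Then $|M|=f(F)$, and all of $S$ is assigned outside $F$. By Lemma B.1, the assignment equal to $\nu$ on $M$ and to $\mu$ on $S$ is feasible. Every student weakly prefers it to $\nu$, so it equals $\nu$. Again $F$ is a cover.

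**Step 2: the form of the record.** By Step 1, a student of $M$ assigned outside $F$ has label $(z,F)$, and is not special. By the choice of $(\mu,U)$, every student of $S$ must therefore be special in the record of $\nu$. As $F$ is a cover, she receives her favourite project outside $F$, so she keeps her original label.

Thus the labels on $S$ are fixed, some $f(F)$ students of $M$ carry a record for $X_F$, and the rest of $M$ have label $(z,F)$.

**Step 3: reduction to $F$.** Let $M_0=\mu^{-1}(F)$. Given a record for $X_F$ on the students $M_0$, complete it with the labels that $(\mu,U)$ gives the other students. Let $c'$ be the value of $c$ on the result. By Lemma B.1, $c'$ is well defined and vanishes on inefficient records. It is nonzero and satisfies (E). Let $h$ be the left side of (A.1) for $c'$, as a function of $f(F)$ rankings of $F$.

If $M=M_0$, then Step 2 and (A.1) give $h=0$.

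If $M\ne M_0$, every record of the form in Step 2 has a student of $M$ with label $(z,F)$. By (E), this label can be exchanged with any other label on $M$. These exchanges generate all permutations of the labels on $M$. Hence $h$ is symmetric, and (A.1) becomes
$$\sum_{K\subseteq M,\ |K|=f(F)}h(\succ_K|_F)=0.$$
Lemma A.1 again gives $h=0$.

So $c'$ is a nonzero perturbation for $X_F$ satisfying (E). Since $|F|<|P|$, this contradicts the induction hypothesis. ∎

## C Theorem 5.2

### From rankings to menus

We now write a record as $(\mu,W)$, where $W_i=P\setminus U_i$ is the *menu* of student $i$. It contains $\mu(i)$. We say that $i$ *envies* the projects outside $W_i$.

Let $c$ be the perturbation $\Phi-RP$. It is *anonymous*, meaning that it is unchanged when labels are permuted among students. Define
$$b(\mu,W)=\sum_{V:\ \mu(i)\in V_i\subseteq W_i\ \forall i}(-1)^{\sum_i|W_i\setminus V_i|}\,c(\mu,V).$$
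This function is anonymous. It vanishes on inefficient records, since shrinking menus preserves inefficiency. We set $b(\mu,W)=0$ for infeasible $\mu$.

By Möbius inversion, $c(\mu,W)$ is the sum of $b(\mu,V)$ over the same range of $V$. At a profile, $\mu(i)\in V_i\subseteq P\setminus U(\succ_i,\mu(i))$ says exactly that $\phi_i(V_i)=\mu(i)$. Thus (A.1) becomes
$$\sum_W b\big((\phi_i(W_i))_{i\in N},W\big)=0\quad\text{for every profile},\tag{C.1}$$
where $W$ ranges over all $n$-tuples of nonempty menus.

It suffices to prove that, under any single-seat constraint, an anonymous $b$ supported on efficient records and satisfying (C.1) is zero. We use induction on $n$. The case $n=0$ is immediate, so let $n\ge1$.

A *choice function* is any map $\gamma$ on nonempty subsets of $P$ with $\gamma(V)\in V$. It need not come from a ranking.

**Lemma C.1.** *If $\sum_Va(V,\gamma(V))=0$ for every choice function that comes from a ranking, then the same holds for every choice function.*

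*Proof.* Fix distinct $p,q$ and $L\supseteq\{p,q\}$. Take a ranking with $L$ at the bottom and with $p,q$ as the two best members of $L$. Swapping $p$ and $q$ changes the choice from $V$ exactly when $\{p,q\}\subseteq V\subseteq L$. Therefore
$$\sum_{\{p,q\}\subseteq V\subseteq L}\big(a(V,p)-a(V,q)\big)=0.$$
Induction on $|L|$ gives $a(L,p)=a(L,q)$. So the sum in the statement does not depend on $\gamma$. ∎

**Lemma C.2.** *Fix $W$ and $\mu,\nu\in\prod_iW_i$. Let $\mu_S$ agree with $\nu$ on $S$ and with $\mu$ elsewhere. Then*
$$\sum_{S\subseteq N}(-1)^{|S|}\,b(\mu_S,W)=0.$$

*Proof.* Applying Lemma C.1 to one student at a time, we may replace the $\phi_i$ in (C.1) by arbitrary choice functions. For each $i$, take two that agree away from $W_i$ and choose $\mu(i)$ and $\nu(i)$ from $W_i$. Form the alternating sum of the $2^n$ resulting identities. If $W'_i\ne W_i$ for some $i$, the term indexed by $W'$ does not depend on which function $i$ uses, so it cancels. Only the terms indexed by $W$ remain. ∎

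### The last student

Fix $W$ and abbreviate $b(\mu,W)$ to $b(\mu)$. Call student $i$ *last* in $\mu$ if nobody envies $\mu(i)$.

Suppose $b(\mu)\ne0$. There is no cycle of students each envying the project of the next, because trading along it would be a feasible improvement. Hence a last student exists.

Let $i$ be last, put $z=\mu(i)$, and take $r\in W_i\setminus\{z\}$. Apply Lemma C.2 with $\nu(i)=r$ and $\nu(j)=z$ for all $j\ne i$. Since $z$ has one seat, we obtain
$$b(\mu)-b(\mu[i\to r])+\sum_{j\ne i}b(\mu[i\to r,\,j\to z])=0.\tag{C.2}$$
We record two facts about this identity.

**(a)** If $r=\mu(j)$ for some $j$, then $b(\mu^{ij})=-b(\mu)$. Indeed, every other term of (C.2) uses $r$ twice.

**(b)** If $r$ is unused in $\mu$ and $b(\mu[i\to r,\,j\to z])\ne0$, then $\mu(j)\in W_i$. Otherwise, moving $i$ from $r$ to $\mu(j)$ would be an improvement, and it yields the feasible assignment $\mu^{ij}$.

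**Lemma C.3.** *If $b(\mu)\ne0$ and $i$ is last in $\mu$, then $\mu(j)\notin W_i$ for all $j\ne i$.*

*Proof.* With $W$ still fixed, take a counterexample $(\mu,i)$ that maximises $|W_i|$. Put
$$z=\mu(i),\qquad B=\mu(N),\qquad K=\{j\ne i:\mu(j)\in W_i\}\ne\emptyset.$$
As there is no envy cycle within $K$, some $k\in K$ envies no project in $\mu(K)$. Nobody envies $z$, so
$$W_i\cap B=\{z\}\cup\mu(K)\subseteq W_k.\tag{C.3}$$

Let $\mu'=\mu^{ik}$. By (a), $b(\mu')=-b(\mu)\ne0$. Student $k$ is last in $\mu'$, and $\mu'(i)=\mu(k)\in W_k$. Thus $(\mu',k)$ is also a counterexample, and $|W_k|\le|W_i|$.

If $W_k=W_i$, anonymity would give $b(\mu')=b(\mu)$, which is impossible. So there is some $r\in W_i\setminus W_k$. By (C.3), $r\notin B$.

For this $r$, some term of (C.2) besides $b(\mu)$ is nonzero, and its assignment is feasible. By (b), it follows that
$$(B\setminus\{q\})\cup\{r\}\in X\quad\text{for some }q\in\{z\}\cup\mu(K).$$
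In each case, there is an assignment with nonzero $b$ that uses the set $B$ and gives $q$ to student $k$:

- If $q=\mu(k)$, take $\mu$.
- If $q=z$, take $\mu'$.
- If $q=\mu(j)$ with $j\in K\setminus\{k\}$, take $(\mu')^{kj}$. Fact (a) applies, since $k$ is last in $\mu'$ and $q\in W_k$.

In this assignment, $k$ can feasibly move from $q$ to $r$, which she envies, while everyone else stays put. This contradicts efficiency. ∎

### Removing the last student

By Lemma C.3, a record in the support of $b$ has exactly one last student $i$, and every project in $W_i\setminus\{\mu(i)\}$ is unused. By the same lemma and (b), the sum in (C.2) vanishes. Therefore
$$b(\mu[i\to r],W)=b(\mu,W)\ne0\quad\text{for all }r\in W_i.$$
Call this set of records a *line*. Student $i$ envies the project of every other student, so she is the last student at every point of the line. The lines thus partition the support of $b$.

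Let $X^-$ be the family of all $(n-1)$-element subsets of members of $X$. This is a single-seat constraint. Each line has two properties.

First, $W_i$ is exactly the set of projects that complete $\mu_{-i}$ to a feasible assignment. Every member of $W_i$ does so, and a completion outside $W_i$ would be an improvement on $\mu$. Hence the line is determined by $i$ and $(\mu_{-i},W_{-i})$.

Second, $(\mu_{-i},W_{-i})$ is an efficient record for $X^-$. Suppose that $\nu_{-i}$ improves on it, and let $r$ complete $\nu_{-i}$ to a feasible assignment $\nu$. If $r\notin W_i$, then $\nu$ improves on $\mu$. If $r\in W_i$, then $\nu$ improves on $\mu[i\to r]$. Both records lie in the support of $b$, so neither case is possible.

Define $b^-(\mu_{-n},W_{-n})$ to be the value of $b$ on the line with last student $n$ and these data, or zero if there is no such line. This function is anonymous and supported on efficient records for $X^-$. By anonymity of $b$, it also gives the values on lines with any other last student.

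Let $h$ be the left side of (C.1) for $b^-$, a symmetric function of $n-1$ rankings. At any profile, a line with last student $i$ contributes its value to (C.1) exactly once if $\phi_j(W_j)=\mu(j)$ for all $j\ne i$, and not at all otherwise. So (C.1) reads
$$\sum_{i\in N}h(\succ_{-i})=0.$$
By Lemma A.1, $h=0$. The induction hypothesis gives $b^-=0$, so there are no lines. Hence $b=0$ and $\Phi=RP$. ∎

## D Proposition 6.3

Replace each project by $3n$ seats. For a polymatroidal constraint, the sets of seats whose enrolment lies in $X$ are the bases of a matroid (Helgason, 1974). Suppose the current assignment $m$ is feasible, and represent it by a basis.

Let $F_j$ be the span of the seats held by the departed students and by the remaining students of index at most $j$. Let $\sigma$ be an unoccupied seat of project $p$. The assignment $m[j\to p]$ is feasible exactly when the seat of $j$ lies in the fundamental circuit of $\sigma$. Hence $j$ owns $p$ exactly when $\sigma\in F_j\setminus F_{j-1}$. Also, $p$ has an owner exactly when $\sigma\notin F_0$, that is, when $p$ is available given the departed students. A remaining student's own project has an owner, so a cycle exists.

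Execute a cycle using distinct unoccupied seats. As a set of seats, the basis changes by replacing the seat in each position $j$ on the cycle by a member of $F_j\setminus F_{j-1}$. By induction on $j$, these replacements leave every $F_j$ unchanged. The result is therefore a basis, and feasibility is preserved.

If the owner $j$ of $p$ is not on the cycle, a further unoccupied seat of $p$ lies in $F_j\setminus F_{j-1}$. Its new fundamental circuit contains the seat of $j$ and no seat in a higher position. So $j$ still owns $p$.

Availability only shrinks, so every other cycle persists. Two distinct cycles are disjoint, and executing them in either order leads to the same state. By induction on the number of remaining students, the outcome does not depend on the order in which cycles are executed.

Each student departs with her favourite available project, and her initial project is still available then. This gives individual rationality. Ordering students by departure gives a Priority mechanism with the same outcome at that profile, so the outcome is efficient.

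If each student's set of projects preferred to her final project shrinks, the same sequence of cycles can still be executed. The mechanism is thus monotonic, and hence group strategy-proof by Lemma 3.3. Handing out the indexed seats at random is its symmetrisation, which is RP by Corollary 6.1. ∎
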